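# Honest confidence intervals for the derivative of the regression function when the conditional variance may vanish

Claude

*Autonomous unpublished manuscript*

We study confidence intervals for the derivative $m'(x)$ of a regression function at an interior point, with no lower bound on the conditional variance $\sigma^2(x)$. Suppose that $m$ and $\sigma^2$ have bounded second derivatives, the errors have bounded conditional fourth moments, and the design density is bounded above and below. If $\sigma^2(x)=0$, then $m'(x)$ can be estimated adaptively at the rate $n^{-1/3}$. We show that any interval with coverage over the whole class has expected length at least of order $n^{-7/25}$, at every distribution that meets the bounds with a fixed margin. This order is attained when $\sigma^2(x)=O(n^{-2/5})$, but only by using responses far outside the smoothing window. We also find the minimax orders for mean smoothness $\beta>1$, variance smoothness $\gamma\le2$ and $s>2$ moments. A single interval has optimal order at all such distributions with symmetric errors if and only if $\beta\le\gamma(s-1)/(s-2)$.

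*Keywords:* adaptation; derivative function; honest confidence interval; local polynomial fitting; lower bound; studentization; variance function

## 1. Introduction

Consider a random sample $(X_i,Y_i)$, $1\le i\le n$, from a distribution $P$, and write
$$m(t)=\mathrm E(Y|X=t),\qquad \varepsilon=Y-m(X),\qquad \sigma^2(t)=\mathrm E(\varepsilon^2|X=t).$$
The parameter of interest is $b=m'(x)$ at a given point $x$.

Building on Chen and Qin (2000), Qin and Tsao (2005) constructed an empirical likelihood interval for $b$. Their log-likelihood ratio has a $\chi_1^2$ limit after multiplication by $r=1+m^2(x)/\sigma^2(x)$, so it does not studentize itself completely. To estimate $r$ they use the variance estimator of Fan and Yao (1998), with a second bandwidth $O(n^{-1/5})$ and a floor of $n^{-1}$. For this step they assume two derivatives of $m$ and of $\sigma^2$, four moments, and $\sigma^2(x)>0$. We ask how far the last assumption can be relaxed, by any method.

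The later theory of such intervals does not answer this question. Calonico *et al.* (2022) and Fang *et al.* (2025) bound the variance away from zero. The finite-sample optimality results of Donoho (1994) and Armstrong and Kolesár (2018) take the errors to be normal with known variances. Point estimation with a degenerate design or noise level was studied by Gaïffas (2005) and Chichignoud and Lederer (2014). Low (1997) proved that intervals cannot adapt to unknown smoothness, but here the smoothness is known.

The closest ideas come from inference for a single mean. Bahadur and Savage (1956) showed that rare large values obstruct confidence statements. For bounded variables, Romano and Wolf (2000) and Maurer and Pontil (2009) gave valid intervals that adapt to the variance. Ma *et al.* (2026) found limits on adaptation to tail conditions when data are missing.

In regression the obstruction involves two scales. Rare errors can change $m'(x)$ within a narrow window without appearing in the sample. They also raise the variance, and a smooth variance must stay raised over a wider window, where it must again escape notice. We show that the balance between the two windows determines the optimal length when $m$ is not too smooth.

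Under a uniform version of the conditions of Qin and Tsao, the correct floor for the variance is $n^{-2/5}$. Well above this floor, an honest interval can use the normal approximation whenever the standardized errors are uniformly square integrable. Below it, the length stops at $n^{-7/25}$, although the estimation error continues down to $n^{-1/3}$. Moreover, a second window of width at least of order $n^{-1/5}$ is necessary to attain $n^{-7/25}$.

Section 2 states the results for general smoothness and moments. Section 3 specializes them to the setting of Qin and Tsao. All proofs are in Section 4.

## 2. Estimation and confidence intervals without a lower bound on the variance

### 2.1. Conditions and local polynomial fitting

Fix $x\in(0,1)$, $\alpha\in(0,1/2)$, $\beta>1$, $0<\gamma\le2$, $s>2$ and $1\le L_0<L$. Put $\delta=\min(x,1-x)$. For $g$ on $[0,1]$ and $p=\lceil\beta\rceil-1$, let
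$$\|g\|_\beta=\sum_{j=0}^p\sup_t|g^{(j)}(t)|+\sup_{t\ne u}\frac{|g^{(p)}(t)-g^{(p)}(u)|}{|t-u|^{\beta-p}},$$
and define $\|\cdot\|_\gamma$ in the same way. Let $\mathcal P$ be the class of distributions satisfying the following conditions.

**Condition 1.** *$X$ has a density $f$ on $[0,1]$ with $L^{-1}\le f\le L$.*

**Condition 2.** *$\|m\|_\beta\le L$ and $\|\sigma^2\|_\gamma\le L$.*

**Condition 3.** *$\mathrm E(|\varepsilon|^s|X=t)\le L$ for all $t$.*

Let $\mathcal P_0$ be the same class with $L_0$ in place of $L$. Let $\mathcal S$ consist of those $P\in\mathcal P_0$ for which $\varepsilon$ is conditionally symmetric given $X$. A possibly randomized interval $I$, of length $|I|$, is *honest* if
$$P(b\in I)\ge1-\alpha\qquad\text{for every }P\in\mathcal P.$$
Unless indicated otherwise, the positive constants $c,C,n_0$ depend only on the quantities fixed above. Our procedures may use these quantities.

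Put
$$a=1-\frac2s,\qquad \kappa=\frac{\beta-1}{2\beta+1},\qquad \beta^*=\frac{\gamma(s-1)}{s-2},$$
and define three bandwidths by
$$nH_n^{1+\gamma/a}=1,\qquad nh_0^{1+\beta s/(s-1)}=1,\qquad nh_1^{1+2\beta-\gamma}=1. \tag{1}$$
They coincide when $\beta=\beta^*$. Both $h_0$ and $h_1$ are smaller than $H_n$ by a power of $n$ when $\beta<\beta^*$, and larger by a power of $n$ when $\beta>\beta^*$. Finally, let
$$v_n=H_n^\gamma=(nH_n)^{-a},\qquad R_n(v)=(v/n)^\kappa+h_1^{\beta-1}.$$
We shall use the identities
$$h_1^{\beta-1}=(h_1^\gamma/n)^\kappa,\qquad nh_0^{2\beta+1}=(nh_0)^{-a}. \tag{2}$$

For $0<h\le\delta$, put $U_i=(X_i-x)/h$, $\mathbf z_i=(1,U_i,\dots,U_i^p)^{\mathrm T}1\{|U_i|\le1\}$ and $\mathbf S=(nh)^{-1}\sum_i\mathbf z_i\mathbf z_i^{\mathrm T}$. By Condition 1, the eigenvalues of $\mathrm E\mathbf S$ lie in $[2\lambda,1/(2\lambda)]$ for a constant $\lambda\in(0,1/2)$. Let $E_h$ be the event that those of $\mathbf S$ lie in $[\lambda,1/\lambda]$. The local polynomial estimator of $b$ is
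$$\hat b(h)=\sum_iW_iY_i,\qquad W_i=(nh^2)^{-1}(0,1,0,\dots,0)\,\mathbf S^{-1}\mathbf z_i,$$
with all $W_i$ set to zero outside $E_h$. On $E_h$ it is exact for polynomials of degree $p$, so its conditional bias is bounded by
$$B(h)=\frac L{p!}\sum_i|W_i||X_i-x|^\beta .$$

Our first result is the benchmark for point estimation. Write $\mathcal P[v]=\{P\in\mathcal P:\sigma^2(x)\le v\}$.

**Theorem 1.** *There is an estimator $\tilde b$ such that $\mathrm E_P(\tilde b-b)^2\le CR_n^2(\sigma^2(x))$ for all $P\in\mathcal P$ and all $n$. For $0\le v\le1$ and $n\ge n_0$, every estimator has maximal mean squared error at least $cR_n^2(v)$ over $\mathcal P[v]$.*

Thus an estimator loses nothing in order by not knowing $\sigma^2(x)$.

### 2.2. The length of honest intervals

Take the responses with $|X_i-x|\le\delta H_n$, in the order of their indices, and form as many disjoint consecutive pairs as possible. Let $\hat V$ be half the average squared difference within pairs, with $\hat V=0$ if there are no pairs. For a sufficiently large constant $C_0$, define
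$$\hat I=\tilde b\pm C_0R_n(\hat V+v_n). \tag{3}$$

**Theorem 2.** *The interval $\hat I$ is honest for every $n$, and*
$$\mathrm E_P|\hat I|\le CR_n(\sigma^2(x)+v_n)\qquad\text{for all }P\in\mathcal P.$$
*For $0\le v\le1$ and $n\ge n_0$, every honest interval has maximal expected length at least $cR_n(v+v_n)$ over $\mathcal P[v]$.*

By (1) and (2), the floor $v_n$ changes the order at $v=0$ exactly when $\beta<\beta^*$. Our main lower bound shows that for $\beta\le\beta^*$ the floor is present at each distribution in $\mathcal P_0$, even a noiseless one.

**Theorem 3.** *Assume that $\beta\le\beta^*$ and $n\ge n_0$, and let $I$ be honest.*

(i) *For every $P\in\mathcal P_0$, $\mathrm E_P|I|\ge c(v_n/n)^\kappa$.*

(ii) *For every $P\in\mathcal S$, $\mathrm E_P|I|\ge cR_n(\sigma^2(x)+v_n)$.*

(iii) *Suppose that $I$ uses no response with $|X_i-x|>H$, where $H\in[h_0,H_n]$ is non-random. Then, for every $P\in\mathcal P_0$,*
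$$\mathrm E_P|I|\ge c\,(H_n/H)^{a\kappa}(v_n/n)^\kappa .$$

Following Cai *et al.* (2013), let $\ell_n(P)$ be the infimum of $\mathrm E_P|I|$ over all honest intervals, including those designed for this particular $P$. The same threshold $\beta^*$ decides whether one interval can match all of them.

**Theorem 4.** *Let $n\ge n_0$. If $\beta\le\beta^*$, then $\mathrm E_P|\hat I|\le C\ell_n(P)$ for all $P\in\mathcal S$. If $\beta>\beta^*$, then every honest interval $I$ satisfies*
$$\sup_{P\in\mathcal S}\frac{\mathrm E_P|I|}{\ell_n(P)}\ge c\left(\frac{h_0}{H_n}\right)^{a\kappa(\gamma+a)/(2\gamma+a)},$$
*and the right-hand side grows as a power of $n$.*

We do not claim that this last exponent is sharp.

### 2.3. The range of the normal approximation

The constant in (3) is conservative. Well above the floor, the usual normal quantile can be recovered without giving up honesty.

**Theorem 5.** *Let $0<\alpha'<\alpha$, and let $h\le\delta$ be a non-random bandwidth sequence with $nh\to\infty$. There are intervals $I'$, honest for every $n$, with the following property. Suppose that, along a sequence of distributions in $\mathcal P$, $\sigma^2(x)/(v_n+h^\gamma)\to\infty$. Suppose also that the conditional laws of $\varepsilon^2/\sigma^2(t)$ given $X=t$, where $\sigma(t)>0$, are uniformly integrable in $t$ and $n$. Then $\hat V/\sigma^2(x)\to1$ in probability and, with probability tending to one,*
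$$I'=\hat b(h)\pm\Big\{B(h)+z_{1-\alpha'/2}\Big(\hat V\sum_iW_i^2\Big)^{1/2}\Big\}. \tag{4}$$

The interval $I'$ first tests Lindeberg's condition, by comparing a truncated sum of squared residuals with $\hat V$. The link between that condition and sums of squares goes back to Raikov (see Gnedenko and Kolmogorov 1954).

## 3. The twice differentiable case

The choice $\beta=\gamma=2$, $s=4$ is a uniform version of the smoothness and moment assumptions of Qin and Tsao (2005). Here $\hat b(h)$ is a local linear estimator, $\beta^*=3$, and
$$H_n=n^{-1/5},\qquad v_n=n^{-2/5},\qquad h_0=n^{-3/11},\qquad h_1=n^{-1/3}.$$
Theorems 1 and 2 give the following minimax orders over $\mathcal P[v]$.

| Variance bound | Estimation error | Honest length |
|---|---|---|
| $n^{-2/5}\le v\le1$ | $(v/n)^{1/5}$ | $(v/n)^{1/5}$ |
| $n^{-2/3}\le v\le n^{-2/5}$ | $(v/n)^{1/5}$ | $n^{-7/25}$ |
| $0\le v\le n^{-2/3}$ | $n^{-1/3}$ | $n^{-7/25}$ |

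If $n^{2/5}\sigma^2(x)\to\infty$, then Theorem 5 applies, for example with normal errors, at the optimal bandwidth $h\asymp(\sigma^2(x)/n)^{1/5}$. If $n^{2/5}\sigma^2(x)\to0$, then Theorem 3(i) shows that no honest interval has expected length of order $R_n(\sigma^2(x))$ on $\mathcal P_0$. So $n^{-2/5}$ is the limit to which positivity of the variance can be relaxed. This does not contradict the results of Qin and Tsao, which concern a fixed distribution.

Theorem 3(iii) limits internal studentization. If $\sigma^2(x)=o(n^{-4/11})$, the optimal smoothing bandwidth and the expected length of $\hat I$ are both $o(n^{-3/11})$. An honest interval computed from a fixed window of that width, by empirical likelihood or otherwise, has expected length at least $cn^{-3/11}$ on $\mathcal P_0$. To reach $n^{-7/25}$, the window must have width at least of order $n^{-1/5}$.

Finally, no finite number of moments closes the gap. For $\beta=\gamma=2$ and any $s>2$, the minimax honest length over $\mathcal P[0]$ is of order
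$$n^{-(5s-6)/\{5(3s-2)\}}.$$
The exponent increases from $1/5$ to $1/3$ as $s$ goes from $2$ to $\infty$.

## 4. Proofs of theorems

We first establish six lemmas. Throughout, $\mathrm{TV}$ denotes total variation distance, and constants $C_\eta$ may also depend on $\eta$. The first lemma is a form of Glaeser's (1963) inequality.

**Lemma 1.** *For $P\in\mathcal P$, $0<\eta\le1$ and $t\in[0,1]$,*
$$|\sigma^2(t)-\sigma^2(x)|\le\eta\sigma^2(x)+C_\eta|t-x|^\gamma .$$

**Proof.** Put $u=t-x$. The claim is immediate if $\gamma\le1$ or $|u|>\eta\delta$. Otherwise, Taylor's formula and $\sigma^2(x\pm u/\eta)\ge0$ give
$$|(\sigma^2)'(x)u|\le\eta\sigma^2(x)+L\eta^{1-\gamma}|u|^\gamma.$$
Now apply Taylor's formula to $\sigma^2(x+u)$. □

**Lemma 2.** *On $E_h$, the number of $X_i$ within $h$ of $x$ lies in $[\lambda nh,nh/\lambda]$, and $\max_iW_i^2/\sum_iW_i^2\le C/(nh)$. Moreover, there is a constant $C_1$ such that, for $P\in\mathcal P$,*
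$$|\hat b(h)-b|\le C_1h^{\beta-1}+|Z_h|,\qquad \mathrm EZ_h^2\le C\,\frac{\sigma^2(x)+h^\gamma}{nh^3},$$
*where $Z_h=\sum_iW_i\varepsilon_i-b1\{E_h^c\}$.*

**Proof.** The number of points is $nh$ times the first diagonal entry of $\mathbf S$. On $E_h$ we have $|W_i|\le C/(nh^2)$. Also $nh^3\sum W_i^2$ is a diagonal entry of $\mathbf S^{-1}$, so it lies in $[\lambda,1/\lambda]$. This proves the first assertions and gives $B(h)\le C_1h^{\beta-1}$.

The entries of $\mathbf S$ have variance at most $C/(nh)$. Hence $P(E_h^c)\le C/(nh)\le Ch^\gamma/(nh^3)$. The bound on $\mathrm EZ_h^2$ now follows from Lemma 1. □

**Lemma 3.** *For $P\in\mathcal P$ and $0<\eta<1$,*
$$\mathrm E\hat V\le C(\sigma^2(x)+v_n),\qquad P\{\hat V\ge(1-\eta)\sigma^2(x)-C_\eta v_n\}\ge1-\eta .$$

**Proof.** Condition on the set of indices in the window, and suppose that there are $k\ge1$ pairs. Then $\hat V$ is the mean of $k$ independent copies of a variable $D\ge0$ with $\mathrm ED^{s/2}\le C$. Its mean $\tau^2$ is the mean of $\sigma^2(X)$ over the window plus the variance of $m(X)$ there. The latter is at most $CH_n^2\le Cv_n$. By Lemma 1,
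$$|\tau^2-\sigma^2(x)|\le\eta\sigma^2(x)/3+C_\eta v_n, \tag{5}$$
which proves the first claim.

The variable $\min(D,k^{2/s})$ has mean at least $\tau^2-Ck^{-a}$ and variance at most $k^{2/s}\tau^2$. By Chebyshev's inequality, with probability at least $1-\eta/2$,
$$\hat V\ge\tau^2-Ck^{-a}-(2\tau^2k^{-a}/\eta)^{1/2}\ge(1-\eta/3)\tau^2-C_\eta k^{-a}.$$
For large $n$, $k\ge cnH_n$ with probability at least $1-\eta/2$, and then $k^{-a}\le Cv_n$. Together with (5), this proves the second claim. For the remaining $n$, enlarge $C_\eta$. □

**Lemma 4.** *Let $I$ be honest, and suppose that its laws under $P,Q\in\mathcal P$ are within $d$ in total variation. Then*
$$P\{|I|\ge|b(Q)-b(P)|\}\ge1-2\alpha-d .$$

**Proof.** Under $P$, the interval misses $b(P)$ with probability at most $\alpha$, and misses $b(Q)$ with probability at most $\alpha+d$. □

From now on, $d=(1-2\alpha)/4$. Fix a smooth function $u$ that vanishes outside $[-1,1]$, with $u'(0)=1$ and $|u(y)|\le|y|$. For $h\le1$, put $g_h(t)=h^\beta u((t-x)/h)$. Since $2\beta>\gamma$,
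$$g_h(x)=0,\qquad g_h'(x)=h^{\beta-1},\qquad \|g_h\|_\beta+\|g_h^2\|_\gamma\le C. \tag{6}$$

The next lemma is the two-scale construction described in the introduction.

**Lemma 5.** *Let $P\in\mathcal P_0$ and $h_0\le H\le H_n$. There is a $Q\in\mathcal P$ with*
$$b(Q)-b(P)=c\{(nH)^{-a}/n\}^\kappa,$$
*and a coupling of the two samples with the following property. The designs agree, and with probability at least $1-d$ so do all responses with $|X_i-x|\le H$. If $H=H_n$, then $Q$ can be chosen with $\mathrm{TV}(P^n,Q^n)\le d$.*

**Proof.** Define $h$ by $nh^{2\beta+1}=(nH)^{-a}$. Then $1/n\le h\le H$, the second inequality following from (2) and $H\ge h_0$.

If $H<H_n$, let $\chi\equiv1$. If $H=H_n$, let $\chi$ be smooth with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For a small constant $\eta$, put
$$g=\eta g_h,\qquad w(t)=\eta(nH)^{-a}\chi\Big(\frac{t-x}H\Big),$$
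$$\pi(t)=\begin{cases}\eta/(nh),&|t-x|\le h,\\ \eta/(nH),&|t-x|>h,\ w(t)>0,\\ 0,&\text{otherwise.}\end{cases}$$
Then $\pi\le\eta$. Since $as/2=s/2-1$, wherever $\pi>0$ we have
$$g^2\le\pi w,\qquad \pi^{1-s/2}w^{s/2}\le\eta. \tag{7}$$

Under $Q$, keep the law of $X$, and given $X=t$ let $Y=m(t)+e$. With probability $1-\pi(t)$ take $e=\varepsilon$. Otherwise take $e=\pm T$ with probabilities $\{1\pm g/(\pi T)\}/2$, where $T^2=\sigma^2+w/\pi$. These are valid probabilities by (7). Conditionally on $X=t$,
$$\mathrm Ee=g,\qquad \mathrm Ee^2=\sigma^2+w,\qquad \mathrm E|e|^s\le L_0+\pi T^s\le L_0+C\eta ,$$
again by (7).

Thus $Q$ has regression function $m+g$, variance function $\sigma^2+w-g^2$ and error $e-g$. In both cases $\|w\|_\gamma\le C\eta$; for $H=H_n$ this uses $(nH_n)^{-a}=H_n^\gamma$. By (6), Minkowski's inequality and $L_0<L$, we have $Q\in\mathcal P$ for small $\eta$. Also $b(Q)-b(P)=\eta h^{\beta-1}$, which has the stated form.

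The expected number of replaced errors within $H$ of $x$ is at most $4L\eta$. When $H=H_n$, the expected number in the whole sample is at most $6L\eta$. It remains to take $6L\eta\le d$. □

**Lemma 6.** *Let $P\in\mathcal S$, $1/n\le h\le1$ and $0<\rho\le1$. Suppose that*
$$\sigma^2(t)\ge\rho\,nh^{2\beta-1}(t-x)^2\qquad\text{for }t\in[0,1],\ |t-x|\le h. \tag{8}$$
*Then there is a $Q\in\mathcal P$ with the same conditional variance at $x$, such that $\mathrm{TV}(P^n,Q^n)\le d$ and $b(Q)-b(P)=c\rho^{1/2}h^{\beta-1}$.*

**Proof.** For small $\eta$, put $g=\eta\rho^{1/2}g_h$ and $\pi=\eta^2/(nh)$. By (8), $g^2\le\pi\sigma^2$. We change the conditional law only where $|t-x|\le h$ and $\sigma(t)>0$.

First, on $(1-\pi,1)$, replace the conditional quantile function of $|\varepsilon|$ by its root mean square over that interval. Attach an independent random sign and call the result $e$. It is symmetric, with
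$$\mathrm Ee^2=\sigma^2,\qquad |e|\le\sigma\pi^{-1/2},\qquad \mathrm E|e|^s\le L_0,$$
the last by Jensen's inequality. The resulting law $P'$ of $(X,m(X)+e)$ satisfies $\mathrm{TV}(P^n,P'^n)\le2Lnh\pi=2L\eta^2$.

Next, let $Q$ have density $1+ge/\sigma^2\in[0,2]$ with respect to $P'$. By symmetry, this leaves the conditional law of $|e|$ unchanged and gives $e$ the conditional mean $g$. So $Q$ has regression function $m+g$ and variance function $\sigma^2-g^2$. By (6) and Minkowski's inequality, $Q\in\mathcal P$ for small $\eta$.

The chi-square divergence of $Q$ from $P'$ is at most $2Lh\pi=2L\eta^2/n$. Hence
$$\mathrm{TV}(P^n,Q^n)\le2L\eta^2+\{\exp(2L\eta^2)-1\}^{1/2},$$
which is at most $d$ for small $\eta$. □

**Proof of Theorem 1.** Put $h_*(v)=\max\{(v/n)^{1/(2\beta+1)},h_1\}$, so that $h_*\ge1/n$ and $h_*^{\beta-1}\asymp R_n(v)$.

For the upper bound we use the intersection method of Lepski (1990) and Goldenshluger and Nemirovski (1997), with the roles of bias and noise exchanged. Consider the grid $h=\delta2^{-j}$, $0\le j\le\lceil\log_2n\rceil$. Starting from the largest $h$, intersect the intervals $\hat b(h)\pm2C_1h^{\beta-1}$ for as long as the intersection is non-empty. Let $\tilde b$ be the midpoint of the last non-empty intersection, projected onto $[-L,L]$.

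Let $h_*=h_*(\sigma^2(x))$. If $h_*>\delta$, the bound follows from $|\tilde b-b|\le2L$. Otherwise, for each grid point $h\ge h_*$, Lemma 2 gives
$$P(|\tilde b-b|>4C_1h^{\beta-1})\le\sum_{h'\ge h}P(|Z_{h'}|>C_1h'^{\beta-1})\le C(h_*/h)^{2\beta+1-\gamma},$$
where sums run over the grid. The grid has a point in $[h_*,2h_*)$, and $|\tilde b-b|\le2L$. Therefore
$$\mathrm E(\tilde b-b)^2\le Ch_*^{2\beta-2}\Big\{1+\sum_{h\ge h_*}(h_*/h)^{3-\gamma}\Big\}\le Ch_*^{2\beta-2}.$$

For the lower bound, let $X$ be uniform and let $Y=\pm\sigma(X)$ with a fair random sign, where $\sigma^2(t)=\rho(v+|t-x|^\gamma)$. For a small constant $\rho$, this law $P$ lies in $\mathcal S\cap\mathcal P[v]$. With $h=h_*(v)$ and $|t-x|\le h$,
$$nh^{2\beta-1}(t-x)^2\le(v+h^\gamma)(t-x)^2/h^2\le v+|t-x|^\gamma .$$
Lemma 6 therefore provides $Q\in\mathcal P[v]$ with
$$\mathrm{TV}(P^n,Q^n)\le d,\qquad b(Q)-b(P)\ge cR_n(v). \tag{9}$$
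Under one of $P$ and $Q$, any estimator errs by at least half this difference with probability at least $(1-d)/2$. □

**Proof of Theorem 2.** By Theorem 1 and Chebyshev's inequality, $|\tilde b-b|\le CR_n(\sigma^2(x))$ with probability at least $1-\alpha/2$. By Lemma 3, $\sigma^2(x)\le C(\hat V+v_n)$ with probability at least $1-\alpha/2$. Hence $\hat I$ is honest when $C_0$ is large. The length bound follows from Lemma 3 and the concavity of $R_n$.

Lemma 4 and (9) give the lower bound $cR_n(v)$. If $\beta>\beta^*$, then $v_n\le h_1^\gamma$, so $R_n(v+v_n)\le2R_n(v)$ by (2). If $\beta\le\beta^*$, apply Lemmas 4 and 5 with $H=H_n$ to the same $P$. This gives the further lower bound $c(v_n/n)^\kappa$. Since $R_n(v+v_n)\le R_n(v)+(v_n/n)^\kappa$, the claim follows. □

**Proof of Theorem 3.** Here $h_0\le H_n$, and $(nH)^{-a}=(H_n/H)^av_n$. Parts (i) and (iii) thus follow from Lemmas 4 and 5.

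For (ii), write $v=\sigma^2(x)$. Since $h_1^\gamma\le v_n$, (2) gives $R_n(v+v_n)\le C\{\max(v,v_n)/n\}^\kappa$. In view of (i), we may assume that $v\ge v_n$.

Then $\bar h=(v/n)^{1/(2\beta+1)}\ge h_1$, and hence $\bar h^\gamma\le n\bar h^{2\beta+1}=v$. Take $h=c_1\bar h$ with $c_1$ a small constant. By Lemma 1, $\sigma^2(t)\ge v/4$ for $|t-x|\le h$, so (8) holds with $\rho=1/4$. Also $1/n\le h\le1$ for $n\ge n_0$. Lemmas 4 and 6 give $\mathrm E_P|I|\ge c(v/n)^\kappa$. □

**Proof of Theorem 4.** The first assertion follows from Theorems 2 and 3(ii). Let $\beta>\beta^*$. We construct distributions that are noiseless on a set which cannot be located from the data. The random-sign mixture is the one familiar from uniformity testing (Paninski 2008).

*Step 1: the distributions.* Put
$$J=(h_0/H_n)^{(\gamma+a)/(2\gamma+a)},\qquad \theta=J/(nh_0),\qquad N=\lfloor J^2\rfloor .$$
Then $J\to\infty$, and (1) gives $\theta^{a/\gamma}=h_0/J^2\to0$. Divide $[x,x+h_0]$ into $N$ equal cells, each of width at least $\theta^{a/\gamma}$.

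Fix a smooth $\phi$ supported in $(0,1)$ with $|\phi|\le1$, equal to $1$ on an interval of length $1/4$ and to $-1$ on another such interval. Let $\phi_j$ be $\phi$ rescaled to cell $j$. For $\zeta\in\{-1,1\}^N$, put $\phi_\zeta=\sum_j\zeta_j\phi_j$.

Under $P_\zeta$, let $X$ be uniform. Given $X=t$, let $Y$ take each of the values $\pm\theta^{-1/s}$ with probability $\eta\theta\{1+\phi_\zeta(t)\}/2$, and let $Y=0$ otherwise. Define $\bar P$ in the same way with $\phi_\zeta$ replaced by zero. The variance function $\eta\theta^a(1+\phi_\zeta)$ has $\gamma$-norm at most $C\eta$, and the conditional $s$th moment is at most $2\eta$. So all these laws lie in $\mathcal S$ for a small constant $\eta$.

*Step 2: any honest interval is long at some $P_\zeta$.* We have $dP_\zeta/d\bar P=1+\phi_\zeta(X)\psi(Y)$, where
$$\psi(y)=\frac{1\{y\ne0\}-\eta\theta}{1-\eta\theta}.$$
Under $\bar P$, $\psi(Y)$ is independent of $X$, with mean zero and variance at most $2\eta\theta$. Put $\omega=\mathrm E_{\bar P}\{\phi_1^2(X)\psi^2(Y)\}\le2\eta\theta h_0/N$. For independent uniform sign vectors $\zeta,\zeta'$, the likelihood ratio of $2^{-N}\sum_\zeta P_\zeta^n$ with respect to $\bar P^n$ has second moment
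$$\mathrm E\Big(1+\omega\sum_j\zeta_j\zeta_j'\Big)^n\le\{\cosh(n\omega)\}^N\le\exp(2\eta^2J^2/N)\le\exp(4\eta^2).$$
For small $\eta$, the mixture is therefore within $d$ of $\bar P^n$ in total variation.

Apply Lemmas 4 and 6 to $\bar P$, with $\rho=\eta$ and $nh^{2\beta+1}=\theta^a$. By (2), $h^{\beta-1}=J^{a\kappa}h_0^{\beta-1}$. It follows that, for some $\zeta$,
$$P_\zeta\big(|I|\ge cJ^{a\kappa}h_0^{\beta-1}\big)\ge1-2\alpha-2d>0. \tag{10}$$

*Step 3: a short honest interval for each $P_\zeta$.* Let $G=\{t:\phi_\zeta(t)=-1\}$, a subset of $[x,x+h_0]$ of measure at least $h_0/4$. Let $I_\zeta=[-Mh_0^{\beta-1},Mh_0^{\beta-1}]$ if $Y_i=0$ whenever $X_i\in G$, and let $I_\zeta=[-L,L]$ otherwise. Under $P_\zeta$ the first case occurs almost surely. We show that $I_\zeta$ is honest for a large constant $M$. Only $P\in\mathcal P$ with $|b|>Mh_0^{\beta-1}$ need be considered.

Remez's inequality (Borwein and Erdélyi 1995) gives $\sup_{[0,1]}|q|\le(4/|E|)^p\sup_E|q|$ for polynomials $q$ of degree at most $p$ and sets $E\subset[0,1]$ of positive measure $|E|$. If $A\subset[0,1]$ and $|A|\ge1/4$, then $|q|\le8\int_A|q|$ on a set of measure at least $1/8$. By equivalence of norms, $\int_A|q|\ge c_2|q'(0)|$. Rescaling and applying this to the Taylor polynomial of $m$ at $x$, we obtain
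$$h_0^{-1}\int_G|m|\ge c_2h_0|b|-Lh_0^\beta\ge(c_2M-L)h_0^\beta .$$

Hölder's inequality gives $|m(t)|\le C\,P(Y\ne0|X=t)^{1-1/s}$. Using Hölder's inequality once more, and then (1),
$$P(X\in G,\ Y\ne0)\ge c\int_G|m|^{s/(s-1)}\ge c(c_2M-L)^{s/(s-1)}n^{-1}.$$
For large $M$ this is at least $n^{-1}\log(1/\alpha)$. The short interval is then reported with probability at most $\alpha$.

Thus $\ell_n(P_\zeta)\le2Mh_0^{\beta-1}$ for every $\zeta$. Comparison with (10) completes the proof. □

**Proof of Theorem 5.** Write $v=\sigma^2(x)$, $\mu=v_n+h^\gamma$ and $A_n=(nh)^{1/2}$. On $E_h$, let $q_i=W_i^2/\sum_jW_j^2$, let $\bar Y$ be the mean of the responses within $h$ of $x$, and put
$$\Lambda(y)=\sum_iq_i\min\{(Y_i-\bar Y)^2/y,\,A_n\}.$$
Choose a small $\eta$, then a large $M_0$, and then a large $M$. We *accept* if
$$E_h\text{ holds},\qquad \hat V\ge M\mu,\qquad \Lambda(\hat V)\ge1-\eta.$$
On acceptance, report (4). Otherwise report (3), constructed with $(\alpha-\alpha')/2$ in place of $\alpha$.

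*Honesty.* It suffices to show that, uniformly over $\mathcal P$,
$$P\{\text{accept, and (4) misses }b\}\le\alpha'+C\eta+o(1), \tag{11}$$
with $C$ free of $\eta$. For small $\eta$ this gives honesty for all large $n$. For the finitely many other $n$, report $[-L,L]$.

If $v\le M_0\mu$, Lemma 3 and Markov's inequality show that acceptance has probability at most $\eta$ when $M$ is large.

Now let $v>M_0\mu$. For large $M_0$ and $n$, the following three facts hold.

(a) $|\sigma^2(t)/v-1|\le\eta$ for $|t-x|\le h$, by Lemma 1.

(b) $\hat V\ge(1-\eta)v$ except with probability $\eta$, by Lemma 3.

(c) On $E_h$, $|Y_i-\bar Y-\varepsilon_i|\le\eta v^{1/2}$ throughout the window, except with probability $\eta$. Indeed, $m$ varies there by at most $2Lh\le2L(v/M_0)^{1/2}$, and the average error has conditional variance at most $Cv/(nh)$.

Put $\Lambda_0=\sum q_i\min(\varepsilon_i^2/v,A_n)$. Under (b), $\Lambda(\hat V)\le\Lambda(v)/(1-\eta)$. Under (c), $|\Lambda(v)^{1/2}-\Lambda_0^{1/2}|\le\eta$ by the triangle inequality. So when (b) and (c) hold, acceptance implies $\Lambda_0\ge1-4\eta$.

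Condition on a design in $E_h$. By Lemma 2, $\mathrm{var}(\Lambda_0)\le CA_n/(nh)\to0$. If $\mathrm E\Lambda_0<1-5\eta$, then $\Lambda_0\ge1-4\eta$ has probability $o(1)$. Otherwise, (a) gives
$$\sum_iq_i\mathrm E\big[(\varepsilon_i^2/v)1\{\varepsilon_i^2>2A_nv\}\big]\le2\sum_iq_i\mathrm E(\varepsilon_i^2/v-A_n)_+\le12\eta .$$
In that case the variables $\xi_i=W_i\varepsilon_i/\{\sum_jW_j^2\sigma^2(X_j)\}^{1/2}$ satisfy
$$\sum_i\mathrm E\min(\xi_i^2,|\xi_i|^3)\le C\eta+C\{A_n/(nh)\}^{1/2}.$$

For independent centred variables with total variance one, the Kolmogorov distance of their sum from $N(0,1)$ is at most an absolute constant times the left-hand side (Chen and Shao 2001). Under (a) and (b), the interval (4) can miss $b$ only if
$$\Big|\sum_i\xi_i\Big|>z_{1-\alpha'/2}\{(1-\eta)/(1+\eta)\}^{1/2}.$$
This event has conditional probability at most $\alpha'+C\eta+o(1)$. Averaging over the design and adding the exceptional probabilities in (b) and (c) proves (11).

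*Acceptance.* Consider a sequence of distributions as in the theorem. In the proof of Lemma 3, $D/v$ is uniformly integrable with mean tending to one, by Lemma 1 and (5). The number of pairs tends to infinity in probability, so $\hat V/v\to1$ in probability.

Statements (a) and (c) now hold eventually with any fixed tolerance in place of $\eta$. Uniform integrability and $A_n\to\infty$ give $\mathrm E\Lambda_0\to1$, uniformly over designs in $E_h$. Hence $\Lambda_0$, $\Lambda(v)$ and $\Lambda(\hat V)$ all tend to one in probability. Since $P(E_h)\to1$ and $v/\mu\to\infty$, we accept with probability tending to one. □
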